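# How Far Can Qafny Be Automated? A Decidability Boundary for Repeated Clifford Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

The verifier Qafny proves quantum programs correct for all array sizes $n$, using loop invariants written by the user. We identify a fragment with nested loops in which no invariants are needed, and show that several small extensions of it are undecidable.

The fragment has one size parameter and no measurement. Each loop nest sweeps local Clifford gates along the arrays in one direction, and repeats its sweeps $O(n)$ times without using the repetition counter. Outside loops, arbitrary algebraic gates and single-qubit quantum guards are allowed near the array ends. Assertions are finite superpositions of states prepared by such nests. We prove that validity for all $n$ is decidable, with global phases included. Up to finitely many sizes, the sets of sizes at which these triples hold are exactly the 2-automatic sets.

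Verification becomes undecidable after adding any one of the following: a guard that compares an array with zero, an assertion on the probability of one measured qubit, one sweep of Toffoli gates, or one GHZ loop with the index $j-1$ replaced by $\lfloor j/2\rfloor$.

## 1 Introduction

A quantum program usually describes one circuit for each input size, so its correctness is a statement about infinitely many circuits. The Qafny system of Li et al. [1] proves such statements by treating quantum states as arrays and passing the resulting obligations to a classical verifier. Its proof system has since been translated into classical Hoare logic [2]. These results leave the user to find invariants, and do not say when the obligations can be decided.

Full automation is known for circuits that make a fixed number of passes over their qubits. Abdulla et al. [3] and Chuklanov [4] represent such families by weighted automata that read the qubits in order. This requires bounded entanglement across every cut of that order, which can fail as soon as a pass is repeated $n$ times.

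We introduce **Rep**, a fragment in which passes of local Clifford gates may be repeated $O(n)$ times. Its programs can have $\Theta(n^2)$ gates and $\Theta(n)$ bits of entanglement across a cut. We verify them with automata that read the *binary digits of $n$*.

Three difficulties arise: 1) signals reflect from array ends whose distance is unknown; 2) Qafny's quantum conditionals expose global phases, which stabilizer tableaux discard; and 3) conditionals create superpositions of stabilizer states, whose overlaps cannot all be tracked by an automaton.

Our contributions are the following.

- We decide triples, program equivalence, and splits along array boundaries for Rep programs, for all $n$ and without invariants (Theorem 1). Section 4 lists the restrictions. The fragment includes the GHZ and controlled-GHZ examples of [1].
- We show that the sets of valid sizes are exactly the 2-automatic sets, up to finitely many elements. A Rep program of length $O(k^2)$ can first fail at a size doubly exponential in $k$ (Theorem 2).
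- We prove seven neighbouring problems undecidable (Theorem 3). In particular, for the Clifford circuits $U_n$ of Rep, "$\langle0|U_n|0\rangle=1$ for all $n$" is decidable, while "$\langle0|U_n|0\rangle=0$ for all $n$" is not.

## 2 Background

***Qafny.*** Programs act on qubit arrays. The statement `x[j] ← x[j]+1` is an $X$ gate, and `if (c) e` runs $e$ under the control of the qubit $c$. The loop `for j ∈ [a,b) && g {e}` runs `if (g) e` for each $j$. The guard `(x[0,n) = 0)@f[0]` first flips $f[0]$ on the basis-kets in which $x$ is zero. A *locus* is a group of possibly entangled qubits, and it can be *split* when its state is a product. Assertions specify vectors, including their phases. We write $|0\rangle$ for the all-zero state.

***Clifford Gates.*** These are the products of $H$, $S=\mathrm{diag}(1,i)$ and $CZ$. They include $X$, $Z$, CNOT and SWAP. We put $\zeta=e^{i\pi/4}$.

***Automatic Functions.*** A function from tuples of integers to a finite set is *automatic* (that is, 2-automatic) if a finite automaton computes it from the binary expansions, read in parallel. A set is automatic if its indicator is, and a power series is automatic if its coefficients are. A family of integer matrices is automatic if the map from ($n$, row, column) to the entry modulo 8 is. We use four facts.

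- **(F1)** Relations that are first-order definable from $+$, $<$ and automatic relations are effectively automatic, and their emptiness is decidable [5].
- **(F2)** If $f(x,y)\in\mathbb Z/8$ is automatic and each $x$ has finitely many $y$ with $f(x,y)\ne0$, then $\sum_y f(x,y)$ is effectively automatic [6].
- **(F3)** A power series over $\mathbb F_2$ in one or two variables is automatic if and only if it is algebraic [7, 8].
- **(F4)** For every automatic $a:\mathbb N\to\mathbb F_2$ one can compute $P,Q\in\mathbb F_2[\xi,\eta]$ with $Q(0,0)=1$ such that $a(t)$ is the coefficient of $\xi^t\eta^t$ in $P/Q$ [9; 10, Propositions 2.10 and 2.11].

## 3 Design Principles: Digits, Phases, and Linear Systems

### 3.1 Reading the Digits of the Size

Take the GHZ loop of [1] and repeat it $n$ times:

```
for t ∈ [0,n) { for j ∈ [1,n) && x[j-1] { x[j] ← x[j]+1 } }
```

Write a basis state as the polynomial $\sum_j x[j]u^j$ over $\mathbb F_2$. The inner loop multiplies it by $(1+u)^{-1}$ modulo $u^n$. The program therefore fixes $|10\cdots0\rangle$ exactly when $(1+u)^n\equiv1\pmod{u^n}$, that is, when $n$ is a power of two.

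A complex weighted automaton that reads the qubits in order cannot describe this behaviour. The squared distance between two families given by such automata is a linear recurrence in $n$. Its zero set is ultimately periodic by the Skolem–Mahler–Lech theorem.

### 3.2 Keeping the Phase

If $e$ multiplies a state by $-1$, then `if (c) e` turns a control $|+\rangle$ into $|-\rangle$. To retain such phases, we compute tableaux modulo 8. The phase then depends on a determinant of unbounded dimension. Lemma 6 makes that determinant automatic whenever the matrix and its inverse are automatic.

### 3.3 Where Automation Stops

When a state has boundedly many basis-kets, the inverse we need can be recovered from the tableau. Measurements and array guards can instead ask whether a general automatic linear system has a solution. Section 6.3 encodes the halting problem in such systems.

## 4 Rep Formalism

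### 4.1 Syntax

A program has finitely many arrays, each of length $n$, and $N$ qubits in total. An *end qubit* is $x[c]$ (left) or $x[n-1-c]$ (right) for a constant $c$. A separate qubit is modelled as position 0 of an otherwise unused array.

- An *upward sweep* is a loop `for j ∈ [c, n−c′)` whose body is a list of Clifford gates on qubits $x[j+o]$, with constant offsets $o$. A *downward sweep* is its mirror image under $p\mapsto n-1-p$.
- A *block* is a loop `for t ∈ [0, an+b)` with constants $a\in\mathbb N$ and $b\in\mathbb Z$. Each statement of its body is a sweep, or a Clifford gate whose qubits lie at one end. All its sweeps have the same direction, and its body does not mention $t$. An iteration is a *round*.
- A *chain* is a sequence of blocks. The inverse of a chain is a chain.

Rep programs are given by

$$e::=\text{block}\ \mid\ G(c_1,\dots,c_k)\ \mid\ \texttt{if }(c)\ e\ \mid\ e\,;e .$$

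Here $G$ is any unitary with algebraic entries, $c$ and the $c_l$ are end qubits, and a conditional's body does not touch its guard. Each program comes with a threshold $n_0$ from which all indices and loop bounds are legal. "All $n$" means all $n\ge n_0$.

### 4.2 Claims

A *value* is a finite sum $\sum_k\alpha_kU_k|0\rangle$, where the $U_k$ are chains and the $\alpha_k$ are algebraic constants. Examples are $|+\rangle^{\otimes n}$, the GHZ state, and the controlled-GHZ state. For values $\varphi,\varphi'$ and programs $e,e'$, we consider four kinds of *claims*.

1. A *triple* $\{\varphi\}\,e\,\{\varphi'\}$ says that $e\varphi=\varphi'$.
2. A *flag claim* says that a given end qubit of $e\varphi$ is $|0\rangle$.
3. A *split claim* says that $e\varphi$ is a product across a given cut. One side of the cut is a union of arrays, with some end qubits added or removed.
4. An *equivalence* says that $e$ and $e'$ are the same unitary.

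### 4.3 Lifted Semantics

Expand a chain $U$ into $H$, $S$ and $CZ$ gates. Give each qubit two integer coordinates $(q,p)$, on which the gates act by

$$H:(q,p)\mapsto(-p,q),\qquad S:p\mapsto p+q,\qquad CZ_{ab}:(p_a,p_b)\mapsto(p_a+q_b,\ p_b+q_a).$$

The whole chain acts by $(q,p)\mapsto(Aq+Bp,\ Cq+Dp)$. Each gate is symplectic, so

$$A^{\mathsf T}D-C^{\mathsf T}B=I.\tag{1}$$

Modulo 2 this is the usual tableau [11]. Let $d(U)$ be the rank of $B$ over $\mathbb F_2$. We recall the standard facts, with kernels and images taken over $\mathbb F_2$.

The stabilizers of $U|0\rangle$ are $UZ^pU^\dagger=\pm\mathsf P(Bp,Dp)$, where $\mathsf P(q,p)$ is the product of $I,X,Y,Z$ factors proportional to $X^qZ^p$. The state has $2^{d(U)}$ basis-kets with amplitudes of equal modulus, and their labels form a coset of $\operatorname{im}B$. The sign above is multiplicative on $\ker B$. The label 0 occurs exactly when the sign is $+$ throughout $\ker B$.

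### 4.4 Metatheory

**Theorem 1 (decidability).**

(a) For every claim about Rep programs, the set of sizes at which it holds is effectively automatic. Hence it is decidable whether the claim holds for all $n$.

(b) Every automatic subset of $\mathbb N$ agrees, up to finitely many elements, with the set of sizes at which $\{|0\rangle\}\,U\,\{|0\rangle\}$ holds, for some chain $U$ of $X$ and CNOT gates.

**Theorem 2 (late failure).** There is a constant $n_0$ such that, for all large $k$, some Rep program $e$ with $O(k^2)$ statements first violates $\{|0\rangle\}\,e\,\{|0\rangle\}$, among sizes $n\ge n_0$, at $n=2^{\operatorname{lcm}(1,\dots,k)}$.

**Theorem 3 (undecidability).** For each kind of statement below, deciding whether it holds for all $n$ is $\Pi^0_1$-complete. Programs start in $|0\rangle$, and $U$ is a chain.

1. *Amplitude.* $\langle0|U|0\rangle=0$.
2. *Array guard.* The program $U$; `if ((s[0,n)=0)@f[0]) {}`; $U^{-1}$ ends in $|0\rangle$.
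3. *Probability.* Measuring one end qubit after a Rep program gives 0 with probability $1/2$.
4. *Split after measurement.* After $U$ and a measurement of two arrays, two given end qubits are unentangled, whatever the outcome.
5. *Toffoli sweep.* A flag claim for a chain followed by one sweep of Toffoli gates.
6. *Tree loop.* A flag claim for a Rep program of $X$ and CNOT gates, extended by one occurrence of `for j ∈ [1,n) && x[⌊j/2⌋] { x[j] ← x[j]+1 }`.
7. *Round counter.* A flag claim for a Rep program of $X$ and CNOT gates, in which one block may also apply CNOTs from $x[0]$ to $x[t]$ and $x[t+1]$.

Consequently, no sound system with mechanically checkable proofs derives all true statements of any one of these kinds. This is compatible with relative completeness, which takes implications between assertions as given.

## 5 Compilation from Rep to Finite Automata

This section proves Theorem 1(a). We use (F1) and (F2) freely, and all constructions are effective.

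### 5.1 Translating Loops

**Lemma 4 (inverses).** If a square matrix of automatic series in $(\mathbb Z/8)[[\xi,\eta]]$ has a determinant with odd constant term, then its inverse has automatic entries.

The proof is in Appendix A.

A *port* is an input coordinate of an executed gate. It is named by a finite label and the loop counters $(t,j)$. We insert a sweep of identity gates on all arrays at the start of each round and after each block. The inputs and outputs of blocks are then ports too.

Draw an edge from each port of a gate to the ports that receive the gate's outputs, weighted by the corresponding entries of the lifted gate. Let $\Gamma(\pi',\pi)$ be the total weight of the paths from $\pi$ to $\pi'$. This is the value reaching $\pi'$ when 1 is injected at $\pi$.

**Lemma 5 (propagation).** For every chain, $\Gamma$ is automatic.

*Proof.* Blocks compose by (F2), and mirroring preserves automaticity. So consider one upward block, with statements numbered $s=0,\dots,m-1$. Let $w$ exceed by at least two the absolute value of every constant in its body. We may assume $n\ge12w$, since smaller sizes form a finite table.

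*Extending the arrays.* Extend positions and rounds to $\mathbb Z$, and extend each statement to a sweep over all $j\in\mathbb Z$. Switching an iteration *off* replaces its gates by identities and keeps its ports.

An end gate becomes iteration $0$ or $n$ of a sweep whose other iterations are off. An original sweep keeps its own iterations, is off for the other $j\in[-w,n+w]$, and is on again outside that interval. The latter iterations touch only added qubits. The original qubits therefore evolve as before.

Let $W_0$ be the matrix of edge weights when the original sweeps are on everywhere and the end gates are off. It is invariant under translations of $t$ and $j$. The actual weight matrix is

$$W=W_0+V_L+V_R .$$

Here $V_L$ involves only ports with $|j|\le3w$, and $V_R$ only ports with $|j-n|\le3w$. Both are invariant under translations of $t$. Apart from the shift of $V_R$ by $n$, neither depends on $n$.

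*The bulk.* An edge changes $j$ by at most $2w$. It can decrease $j$ only if it increases $mt+s$. Thus neither $t$ nor

$$k=j+2w(mt+s)$$

decreases along an edge. Edges also follow execution order, so only finitely many paths join any two ports.

Mark increments of $t$ by $\xi$ and increments of $k$ by $\eta$. Then $W_0$ becomes a finite matrix of polynomials. Its constant term is nilpotent, because it describes an acyclic graph on finitely many ports. By Lemma 4, $\Gamma_0=\sum_{l\ge0}W_0^l$ is automatic.

*One end.* For $\sigma\in\{L,R\}$, put $T_\sigma=\sum_{l\ge0}(V_\sigma\Gamma_0)^lV_\sigma$. Restricted to the ports near that end, $V_\sigma\Gamma_0$ is a finite matrix of automatic series in $\xi$. Its constant term is again nilpotent. Lemma 4 shows that $T_\sigma$ is automatic.

*Both ends.* Expand $\sum_lW^l$ and group consecutive uses of the same $V_\sigma$. This gives

$$\Gamma=\Gamma_0+\sum_{r\ge1}\ \sum_{\sigma_1\cdots\sigma_r\text{ alternating}}\Gamma_0T_{\sigma_1}\Gamma_0\cdots T_{\sigma_r}\Gamma_0 .$$

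Each passage from the right end to the left decreases $j$ by at least $n-6w\ge n/2$. Within the block, all decreases of $j$ along a path total at most $2wm(an+b+1)$. Hence only terms with $r$ below a computable constant contribute. Each of them is automatic by (F2). ∎

### 5.2 Translating Amplitudes

**Lemma 6 (determinants).** Let $K$ be an automatic family of $N\times N$ matrices, indexed by the qubits. Suppose $K$ has an automatic inverse modulo 2. Then $\det K\bmod8$ is an automatic function of $n$.

*Proof.* Work modulo 8. If $K'$ lifts the inverse modulo 2 and $F=I-KK'$, then $K^{-1}=K'(I+F+F^2)$ is automatic.

Write the symmetric square of $K$ in the basis consisting of the $e_a^2$, followed by the $e_ae_b$ with $a<b$. Let $Y$ be its upper right block. Modulo 2, its upper left block $(K_{ab}^2)$ equals $K$, its lower left block vanishes, and its lower right block equals $\Lambda^2K$. Therefore

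$$\widehat K=\begin{pmatrix}K&Y\\0&\Lambda^2K\end{pmatrix}\equiv\operatorname{Sym}^2K\pmod2 .$$

It follows that $\operatorname{Sym}^2(K^{-1})\,\widehat K=I+E$, where all entries of $E$ are even. The matrix $E$ is automatic by (F2).

The identities $\det\operatorname{Sym}^2K=(\det K)^{N+1}$ and $\det\Lambda^2K=(\det K)^{N-1}$ give $\det(I+E)=(\det K)^{-1}$. Every unit modulo 8 is its own inverse, and a product of three entries of $E$ vanishes. Hence

$$\det K=1+\sum_\mu E_{\mu\mu}+\sum_{\mu<\nu}\big(E_{\mu\mu}E_{\nu\nu}-E_{\mu\nu}E_{\nu\mu}\big),$$

which is automatic. ∎

For odd $u$, let $\epsilon(u)$ be $1$ if $u\equiv\pm1\pmod8$, and $-1$ otherwise. The next formula is classical, and Appendix A proves it.

**Lemma 7 (Gauss sums).** Let $Q$ be a symmetric $h\times h$ integer matrix with odd determinant, and let $Qc\equiv\operatorname{diag}Q\pmod2$. Then

$$\sum_{x\in\{0,1\}^h}i^{x^{\mathsf T}Qx}=2^{h/2}\,\zeta^{c^{\mathsf T}Qc}\,\epsilon(\det Q).$$

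**Proposition 8 (bounded superpositions).** Fix a chain $U$ and a constant $R$. An automaton reading $n$ can decide whether $d(U)\le R$ and, if so, output $d=d(U)$ and $\langle0|U|0\rangle$. This amplitude is $0$ or $2^{-d/2}$ times a power of $\zeta$.

*Proof.* Prepend $HH$ on every qubit, so that every qubit meets an $H$ gate.

*Step 1: the support.* By Lemma 5, $B$ is automatic. Its minors of size at most $R+1$ determine whether $d\le R$. In that case they also determine $d$ and the lexicographically first set $T$ of $d$ independent rows modulo 2.

The kernel of $B$ is spanned by vectors $p$ of weight at most $d+1$, and each such vector is named by a bounded tuple of qubits. As $Z^p$ is conjugated through the circuit, each gate contributes a sign determined by the values at its ports modulo 2. The total sign is thus automatic. So we can test whether $\langle0|U|0\rangle=0$. From now on, assume it is nonzero.

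*Step 2: a Gauss sum.* The support is $\operatorname{im}B$, which projects bijectively onto the coordinates $T$. Let $U'$ be $U$ followed by $H$ on the qubits of $T$. Its matrix $\Gamma$ is still automatic, and

$$\sum_y\langle y|U'|0\rangle=2^{d/2}\sum_{y:\,y_T=0}\langle y|U|0\rangle=2^{d/2}\langle0|U|0\rangle .$$

The $h$ Hadamard gates of $U'$ cut the wires into segments. Give the initial segments the value 0, and give every other segment a Boolean variable. Summing over these variables yields

$$2^{d/2}\langle0|U|0\rangle=2^{-h/2}\sum_{x\in\{0,1\}^h}i^{x^{\mathsf T}Qx}.\tag{2}$$

In terms of segment values, each $H$ contributes $2q_{\rm in}q_{\rm out}$ to the quadratic form, each $S$ contributes $q^2$, and each $CZ$ contributes $2q_aq_b$.

*Step 3: the determinant of $Q$.* Let $D'$ be the $D$-block of $U'$. It is $D$ with the rows in $T$ replaced by those of $B$. We claim that $\det Q=\pm\det D'$.

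For a segment $s$, let $r_s(x)$ be the sum of the following terms: the values of the adjacent segments on its wire, its own value for each $S$ on it, and its partner's value for each $CZ$ on it. For non-initial $s$ we have $r_s=(Qx)_s$.

For non-final $s$, the form $r_s$ is the variable of the next segment plus a combination of earlier variables. So $x\mapsto(r_{\rm initial},r_{\rm middle})$ is a unitriangular change of coordinates. In these coordinates $Q$ is the map $(r_{\rm initial},r_{\rm middle})\mapsto(r_{\rm final},r_{\rm middle})$.

The equations $r_{\rm initial}=-p_0$ and $r_{\rm middle}=0$ say exactly that $x$ lists the $q$-values of the lifted run from $(0,p_0)$. The final $p$-values of that run are $r_{\rm final}$. Thus $r_{\rm final}=-D'r_{\rm initial}$ whenever $r_{\rm middle}=0$, which proves the claim.

*Step 4: the inverse of $D'$.* Work modulo 2. If $D'p=0$, then $(Bp)_T=0$, so $Bp=0$. Also $Dp$ is supported on $T$. Since stabilizers commute, $Dp$ is orthogonal to $\operatorname{im}B$, and hence is zero. The tableau is invertible, so $p=0$. Thus $D'$ is invertible.

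By (1), the automatic matrix $F=A^{\mathsf T}D'-I$ has rank at most $2d$. The solution of $D'y=e_a$ satisfies $y=A^{\mathsf T}e_a+Fy$. It is therefore $A^{\mathsf T}e_a$ plus a sum of at most $2R$ columns of $F$. We can quantify over those columns and check $D'y=e_a$. So the inverse is automatic, and Lemma 6 shows that $\epsilon(\det Q)=\epsilon(\det D')$ is automatic.

*Step 5: the vector $c$.* Run the lifted circuit modulo 2 from $(0,p_0)$, and inject an extra 1 into $p$ at every $S$ gate. The final $p$-vector is $D'p_0+\beta$, where $\beta$ is automatic by Lemma 5. Choose $p_0=D'^{-1}\beta$, and let $c$ list the resulting $q$-values, as zeros and ones.

For every non-initial segment $s$, the value $r_s(c)$ is then congruent to the number of $S$ gates on $s$, which is $Q_{ss}$. So $c$ satisfies the hypothesis of Lemma 7. All port values of this run are automatic, and $c^{\mathsf T}Qc$ is a sum of one local term per gate. It is therefore automatic modulo 8. Equation (2) and Lemma 7 finish the proof. ∎

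### 5.3 Translating Conditionals and Claims

*Proof of Theorem 1(a).* A gate $G$ is a linear combination of Pauli operators on end qubits. A conditional `if (c) e` denotes $\frac12(I+Z_c)+\frac12(I-Z_c)e$. Every Rep program is thus a fixed linear combination of chains.

Each claim now says that some value vanishes. For a triple, use $e\varphi-\varphi'$. For a flag $f$, use $(I-Z_f)e\varphi$. For a split, take two copies of $e\varphi$: the state is a product exactly when swapping the two copies of one side leaves the pair unchanged. For an equivalence, apply $e-e'$ to halves of $N$ Bell pairs.

It remains to recognize the sizes at which $\psi=\sum_{k=1}^r\alpha_kU_k|0\rangle$ vanishes. Put $d_{kl}=d(U_k^{-1}U_l)$. This is $N$ minus the dimension of the intersection of the two unsigned stabilizer groups, so it satisfies the triangle inequality. The overlap of $U_k|0\rangle$ and $U_l|0\rangle$ has modulus at most $2^{-d_{kl}/2}$.

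For a given $R$, consider the finitely many sums $\sum_{k,l}\bar\alpha_k\alpha_l\gamma_{kl}$ in which each $\gamma_{kl}$ is $0$ or $\zeta^j2^{-d/2}$ with $0\le d\le R$. Let $\delta(R)$ be the least positive real number among them, or 1 if there is none. Compute integers $0=R_0<\dots<R_{r^2}$ such that

$$R_{m+1}\ge2R_m,\qquad\Big(\sum_k|\alpha_k|\Big)^2\,2^{-R_{m+1}/2}<\delta(R_m).$$

For each $n$, some interval $(R_m,R_{m+1}]$ contains no $d_{kl}$. For that $m$, the condition $d_{kl}\le R_m$ is an equivalence relation. Let $\psi_J$ be the part of $\psi$ belonging to a class $J$, and put $\Sigma=\sum_J\|\psi_J\|^2$.

If $\Sigma=0$, then $\psi=0$. Otherwise $\Sigma\ge\delta(R_m)$. The terms of $\|\psi\|^2$ between different classes have total modulus less than $\delta(R_m)$, so $\psi\ne0$. Both $m$ and $\Sigma$ can be read from the automata of Proposition 8 with $R=R_{r^2}$. ∎

## 6 Case Studies: The Limits of Automation

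### 6.1 Rings

Arrange $2K$ arrays in a *ring* of $2Kn$ cells. Number the cells along $x_0$ upward, then $y_0$ downward, then $x_1$ upward, and so on. The following steps rotate the contents forward by one cell.

1. Swap $x_r[j]$ with $y_r[j]$ for all $r$ and $0\le j<n$.
2. Swap $y_r[j]$ with $x_r[j+1]$ for all $r$ and $0\le j<n-1$.
3. Move the content of each $x_r[0]$ to $x_{(r+1)\bmod K}[0]$, using swaps at the left end.

The swaps within step 1 are disjoint, as are those within step 2. Backward rotation can therefore also use upward sweeps. Viewing a ring as an element of $\mathbb F_2[u]/(u^{2Kn}-1)$, one round can multiply rings by constant powers of $u$, add one ring to another, and swap rings. All this uses only CNOT gates.

### 6.2 Every Automatic Set Occurs

The next lemma adapts the realization of automatic sequences by invertible cellular automata, due to Rowland and Yassawi [10, Corollary 3.6].

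**Lemma 9 (generators).** For every automatic $a:\mathbb N\to\mathbb F_2$, one can construct an initializing chain, a round body with upward sweeps, and a constant $t_0$ with the following property. Starting from $|0\rangle$, a fixed left end qubit holds $a(t)$ after initialization and $t$ rounds, for $t_0\le t\le2n$. All gates are CNOTs, except for a fixed number of $X$ gates on end qubits in the initialization.

*Proof.* Take $P/Q$ from (F4). Multiplying both by $1+\xi$, we may assume that $Q$ is not constant. Choose $b>\deg_\eta Q$, and substitute $\xi=uz^b$ and $\eta=u^{-1}z$. Then $P/Q=\sum_kf_k(u)z^k$, where the exponents of $f_k$ lie in $[-k,k]$. The constant term of $f_{(b+1)t}$ is $a(t)$.

Distinct monomials of $Q$ receive distinct powers of $z$. Hence $Q=1+\sum_{l=1}^mQ_l(u)z^l$, with $Q_m$ a power of $u$. For all large $k$ we have $f_{k+m}=\sum_lQ_lf_{k+m-l}$.

Store $f_k,\dots,f_{k+m-1}$ in $m$ rings. To advance $k$, multiply the first ring by $Q_m$, add the required multiples of the others, and permute the rings cyclically. This step is invertible over $\mathbb F_2[u^{\pm1}]$. So some fixed initial tuple of Laurent polynomials gives the correct contents after $k$ steps, for all large $k$. Write that tuple using rotations and $X$ gates on cell 0.

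Let a round consist of $b+1$ steps, and take $K>b+1$. For $t\le2n$, no nonzero exponent of $f_{(b+1)t}$ is divisible by $2Kn$. Cell 0 of the first ring thus holds $a(t)$. ∎

*Proof of Theorem 1(b).* Run the generator for the complement of the given set for $n$ rounds. Copy its output to a fresh qubit, and undo the generator. ∎

*Proof of Theorem 2.* For each $2\le l\le k$, store an element of $\mathbb F_{2^l}$ in position 0 of $l$ arrays. Let $g$ generate the multiplicative group. In the basis $1,g,\dots,g^{l-1}$, multiplication by $g$ takes $O(l)$ CNOTs. Start at $g^{-1}$ and multiply $n$ times. The result is 1 exactly when $2^l-1$ divides $n-1$.

Use one fixed generator to test whether $n$ is a power of two. With nested conditionals, flip a fresh qubit if all tests pass, and then undo the tests. Finally, $2^l-1$ divides $2^m-1$ exactly when $l$ divides $m$. ∎

### 6.3 One Guard or One Measurement

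**Lemma 10 (affine copies).** Let $x,y$ be distinct arrays, and let $a,b,a',b'\in\mathbb N$ with $a\ge1$. Some chain of CNOTs adds $x[a'j+b']$ to $y[aj+b]$ for every $j\ge0$ at which both indices are below $n$. Its scratch arrays start and end at zero.

*Proof.* Take two zero rings with $2K>a+b+a'+b'$, and copy $x$ into the first $n$ cells of the first ring. Rotate the rings backward by $b'$ and $b$, respectively. Then run $n$ rounds. Each round adds cell 0 of the first ring to cell 0 of the second, and rotates the rings backward by $a'$ and $a$. No index wraps around.

Rotate the second ring forward by $an+b$, and add its first $n$ cells to $y$. Undo all steps except this last addition. ∎

*Proof of Theorem 3, items 1–5.* Each statement in the theorem is decidable for fixed $n$, so all seven problems lie in $\Pi^0_1$.

For hardness we use FRACTRAN [12]. An instance is a list of positive fractions and a positive integer $p_0$. A step replaces $p$ by $f(p)$, its product with the first fraction that yields an integer. If there is no such fraction, $p$ is *terminal*. Whether the run from $p_0$ continues forever is $\Pi^0_1$-complete.

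Multiply all fractions by a prime larger than every denominator. This does not change which fractions are chosen, and it ensures $f(p)>p$. Let $m$ be a common denominator. Each residue class modulo $m$ is either entirely terminal, or $f$ has the form $f(mj+r)=a_rj+b_r$ on it, with $a_r,b_r\in\mathbb N$.

Define a matrix $L$ over $\mathbb F_2$, indexed by $1\le p<n$, by

$$(Lv)_p=\begin{cases}v_p+v_{f(p)}&\text{if $p$ is not terminal and $f(p)<n$,}\\ v_p&\text{otherwise.}\end{cases}$$

Let $\tau$ be the indicator vector of the terminal numbers. The matrix $L$ is unitriangular. For $n>p_0$, the bit $\chi_n=(L^{-1}\tau)_{p_0}$ is 1 exactly when the run halts at a number below $n$. The run is therefore infinite if and only if $\chi_n=0$ for all $n$.

Take arrays $v$ and $s$, and write $v'$ and $s'$ for their positions $[1,n)$. By Lemma 10, a chain $V$ performs

$$s'\leftarrow s'+Lv'+v[0]\,\tau,\qquad s[0]\leftarrow s[0]+v[p_0].$$

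Let $U$ apply, in order, $X$ on $v[0]$, $H$ on all of $v'$, the chain $V$, $H$ on all of $v'$, and $X$ on $v[0]$ and $s[0]$. A branch ends with $s=0$ exactly when it has $v'=L^{-1}\tau$ after $V$ and $\chi_n=1$. So the component of $U|0\rangle$ with $s=0$ is nonzero exactly when $\chi_n=1$, and

$$\langle0|U|0\rangle=2^{1-n}\chi_n .$$

This proves item 1. The guard in item 2 changes $U|0\rangle$ exactly when that component is nonzero, which proves item 2.

For item 3, run `c ← H; if (c) U; c ← H` with a fresh qubit $c$. Measuring $c$ gives 0 with probability $\frac12+2^{-n}\chi_n$.

For item 4, apply $H$ to all of $v$, then $V$, then $H$ to $v'$. Swap $v[0]$ and $s[0]$ into fresh qubits, and measure $v$ and $s$. If the outcome on $s'$ is $\sigma$, the two fresh qubits are left in a state proportional to

$$\sum_{\alpha\in\{0,1\}}\pm\,|\alpha\rangle\,\big|(L^{-1}\sigma)_{p_0}+\alpha\chi_n\big\rangle .$$

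This state is a product if $\chi_n=0$, and is maximally entangled otherwise.

For item 5, run $U$, flip all of $s$, and copy $s[0]$ to position 0 of a fresh array $z$. One Toffoli sweep adds $z[j-1]\,s[j]$ to $z[j]$ for $1\le j<n$. The flag $z[n-1]$ is then $|0\rangle$ exactly when $\chi_n=0$. ∎

### 6.4 GHZ on a Binary Tree

The loop in item 6 also prepares a GHZ state from $|{+}0\cdots0\rangle$. It lets a program compare the digits of $n$ with shifts of those same digits.

*Proof of Theorem 3, items 6 and 7.* Put $\nu=n-1$, and let $a,b:\mathbb N\to\mathbb F_2$ be automatic.

*The program.* Run the generator for $a$ for $\nu$ rounds. For $n$ further rounds, copy its output to cell 0 of a fresh ring, advance the generator, and rotate the ring backward by one. Then rotate the ring forward by $n$. Its first array now satisfies $x[p]=a(\nu+p)$.

Apply the tree loop to $x$. Finally, run the generator for $b$ for $\nu$ rounds, with its initial $X$ gates controlled by $x[n-1]$. By linearity, for large $n$ its output is

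$$b(\nu)\Big(a(\nu)+\sum_{s\ge0,\ 2^s\le\nu}a\big(\nu+\lfloor\nu/2^s\rfloor\big)\Big).\tag{3}$$

We take this output as the flag.

*Histories.* Fix a deterministic Turing machine with a one-way infinite tape and a non-halting initial state. Encode its configuration symbols, and a separator $\#$, by binary blocks of equal length that end in 1. Let $\rho$ consist of the pairs $(w,w')$ that encode

$$\#C_0\#C_1\cdots\#C_T\qquad\text{and}\qquad\#C'_0\cdots\#C'_{T-1},$$

where $C_0$ is initial on a blank tape, $C_T$ is halting, and each $C'_t$ is the successor of $C_t$ and has the same length. A finite automaton recognizes $\rho$ by reading the two words in parallel.

Suppose $(w,w')\in\rho$ and $w'$ is a suffix of $w$. Counting separators gives $C'_t=C_{t+1}$. So a word $w$ has exactly one such suffix if it encodes a halting history with configurations of equal length, and has none otherwise.

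*The two sequences.* Let $b$ indicate the numbers $\sum_l2w_l16^l$, for binary words $w=w_0w_1\cdots$ ending in 1. Let $a$ indicate the numbers $\sum_l(2w_l+w'_l)16^l$ with $(w,w')\in\rho$, where $w'$ is padded with zeros. Both are automatic. Every number indicated by $a$ has an odd hexadecimal digit.

Suppose $b(\nu)=1$, with associated word $w$. All hexadecimal digits of $\nu$ are even, and so are those of $\nu+\lfloor\nu/2^s\rfloor$ when $s\not\equiv1\pmod4$. These terms of (3) vanish. For $s=4k+1$, the digits of the sum are $2w_l+w_{l+k}$.

Thus (3) counts the suffixes $w'$ of $w$ with $(w,w')\in\rho$. If the machine never halts, the flag is 0 for all $n$. If it halts, padding its configurations with blanks gives arbitrarily large $n$ with flag 1. This proves item 6.

*The round counter.* For item 7, simulate the tree loop on the ring containing $x$. Add $x[0]$ to $x[1]$, and rotate backward once. For $t=1,\dots,n-2$, add $x[0]$ to $x[t]$ and $x[t+1]$, and rotate backward once. In round $t$, these three qubits hold the original cells $t$, $2t$ and $2t+1$. A final forward rotation by $n-1$ leaves $x$ as the tree loop would. ∎

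## 7 Related Work

***Quantum Verification for All Sizes.*** The closest decision procedures are those of Abdulla et al. [3] and Chuklanov [4]. They allow non-Clifford gates in their passes, so Rep does not contain their classes. Conversely, the ladder programs of [4] exclude nested loops, and Section 3.1 gives a Rep program that has no qubit-by-qubit weighted automaton. Item 5 of Theorem 3 shows that combining chains with non-Clifford passes loses decidability.

Undecidability is known for language inclusion of the automata in [3], and for triples with unbounded while-loops and integer arithmetic [13]. Our reductions use terminating loop nests of depth two.

***Stabilizer Circuits and Cellular Automata.*** Fixed-size Clifford circuits are efficiently simulated by tableaux [11] and, with phases, by Gauss sums [14]. Space-time diagrams of linear cellular automata on the infinite line are known to be automatic [15, 16]. This is essentially the bulk part of Lemma 5. That lemma adds two boundaries at a symbolic distance, using the multiple-scattering expansion familiar from physics. The structure of $\operatorname{Sym}^2$ in characteristic two is classical, but we know of no earlier use of it as in Lemma 6.

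***Classical Undecidability.*** The encodings by Conway's maps [12] and by computation histories are standard. Index arithmetic is also known to make array logics undecidable [17]. Our contribution is to realize such encodings with a single addition to a decidable quantum fragment.

## 8 Conclusion and Future Work

Qafny-style verification can be made fully automatic for Rep, including exact phases and single-qubit quantum conditionals around loops. It cannot remain complete if array guards or assertions on measurement probabilities are added. Likewise, no sound and mechanically checkable locus type system can justify every true split after a measurement, even for chains.

We have not implemented the procedure or determined its complexity. Decidability also remains open for blocks that mix the two sweep directions, contain a gate joining the two ends, or run for a superlinear number of rounds. In each case a signal can cross the array unboundedly often, so the expansion in Lemma 5 no longer has boundedly many terms.

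## A Additional Proofs

*Proof of Lemma 4.* Automatic series form a ring by (F2). By the adjugate formula, it suffices to invert one automatic series $f$ with odd constant term.

Modulo 2, $f$ is algebraic by (F3). Its reciprocal is therefore algebraic, and hence automatic. An automaton for it can be found by enumeration, since (F1) and (F2) decide whether a candidate is correct. Lift that reciprocal to a series $g$ with coefficients 0 and 1. Then $E=1-fg$ is divisible by 2, and $f^{-1}=g(1+E+E^2)$ modulo 8. ∎

*Proof of Lemma 7.* The hypothesis on $c$ says that $v^{\mathsf T}Qc\equiv v^{\mathsf T}Qv\pmod2$ for all $v$. It determines $c$ modulo 2. Replacing $c$ by $c+2v$ changes $c^{\mathsf T}Qc$ by $4(v^{\mathsf T}Qc+v^{\mathsf T}Qv)$, which is divisible by 8.

The summand on the left depends only on $x$ modulo 2, and odd squares are 1 modulo 8. Both sides are therefore invariant under changes of basis over $\mathbb Z/8$. Both are also multiplicative under orthogonal sums.

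If $Q$ has an odd diagonal entry $u$, split off the block $(u)$. For this block $c=1$, and $1+i^u=\sqrt2\,\zeta^u\epsilon(u)$ holds for $u=1,3,5,7$.

Otherwise some off-diagonal entry $b$ is odd, and we split off the invertible block $\begin{pmatrix}2a&b\\b&2a'\end{pmatrix}$. For this block $c=0$, and the sum is $2(-1)^{aa'}=2\epsilon(4aa'-b^2)$. Induction on $h$ completes the proof. ∎
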